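# A subgradient method in Hilbert space that converges strongly at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonsmooth convex minimization over a closed convex subset of a Hilbert space, using subgradients but no function values. With the exogenous stepsizes of Alber, Iusem and Solodov, the projected subgradient method converges weakly and misses the optimal rate. We give a method which has neither limitation. Suppose that solutions exist and that the subgradients are bounded by a known constant $G$. Then the whole sequence of points at which subgradients are evaluated converges strongly to the solution nearest the starting point. Let $R$ be the unknown distance to that solution. With exact subgradients and any initial stepsize $t_1\le R$, the errors $\Delta_k$ in the objective satisfy $\Delta_k\le cGR/\sqrt k$ and $\sum_k\Delta_k^2\le cG^2R^2$, from an index of order $\ln^2(4R/t_1)$ on. Moreover $\Delta_k=o(1/\sqrt k)$ on each problem. In infinite dimension no deterministic method improves the two bounds beyond the absolute constant $c$, and no linear method with coefficients fixed in advance combines strong convergence with the rate $O(1/\sqrt k)$. A variant with separate evaluation points covers square-summable subgradient errors and bounded monotone variational inequalities.

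*Keywords:* Convex optimization; Nonsmooth optimization; Subgradient method; Strong convergence; Optimal rate; Variational inequalities

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a closed convex set and $f:H\to\mathbb R$ a continuous convex function. Our subject is the problem

$$\min f(x)\quad\text{s.t. }x\in C.\tag{1}$$

We assume throughout that its solution set $S^*$ is nonempty, and write $f^*$ for the optimal value.

One would like a subgradient method to produce iterates that converge, preferably in norm, and values that approach $f^*$ as fast as possible. Alber, Iusem and Solodov [1] proved weak convergence of the projected subgradient method for exogenous stepsizes with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. They also obtained the rate $(\sum_{i\le k}\alpha_i)^{-1}$ along a subsequence. Square summability, on which their convergence proof rests, forces $\sum_{i\le k}\alpha_i=o(\sqrt k)$. It thus excludes the optimal rate $1/\sqrt k$ of [2].

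We show that this loss comes from fixing the coefficients in advance, and that it disappears if the method reacts to the subgradients it has seen. There are three main conclusions.

1. Given a bound on the subgradients, our method converges strongly, and every iterate beyond a polylogarithmic index satisfies the optimal error bound (Theorem 1). It uses neither values of $f$, nor $f^*$, nor the distance to $S^*$.
2. Its errors are dominated by a nonincreasing square-summable sequence, so they are $o(1/\sqrt k)$. With a restart rule, this property and strong convergence hold whenever subgradients are bounded on bounded sets (Corollary 1). Conversely, in infinite dimension every such sequence is a lower bound for the errors of every deterministic method on some problem (Theorem 3).
3. If the iterates are prescribed linear combinations of past subgradients, then strong convergence and the rate $O(1/\sqrt k)$ cannot both hold on all Lipschitz problems in $\ell^2$ (Theorem 4).

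Section 2 describes the method and places it in the literature. Section 3 contains its analysis, including the extension to variational inequalities (Theorem 2). Section 4 contains the lower bounds.

## 2. Statement of the algorithm and discussion of earlier results

We write $P_K$ for the projection onto a nonempty closed convex set $K$, and

$$\partial_\varepsilon f(x)=\{u\in H: f(z)\ge f(x)+\langle u,z-x\rangle-\varepsilon\ \text{ for all }z\in H\}.$$

The data are a point $x^1\in C$, a stepsize $t_1>0$, and tolerances satisfying

$$t_1\ge\varepsilon_1\ge\varepsilon_2\ge\dots\ge0,\qquad E=\Big(\sum_{k\ge1}\varepsilon_k^2\Big)^{1/2}<\infty.\tag{2}$$

The choice $\varepsilon_k=0$ is allowed. We state the method for subgradients of norm at most 1. If their bound is $G$, it is applied to $f/G$.

The iterations $k$ with $2^j\le k<2^{j+1}$ form *stage* $j$, which has a fixed *anchor* $y^j$. The method also stores points $\bar x,p,q$, numbers $W,b$, and an affine function $\ell$, whose gradient we denote by $-d$. To *test* a set $K$ in stage $j$ means to replace $q$ by $P_K(y^j)$ if the latter is farther from $y^j$ than $q$ is.

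**Initialization.** Set $y^0=\bar x=p=q=x^1$, $W=b=0$, $d=0$ and $\ell\equiv0$.

**Iterative step** ($k\ge1$, in stage $j$).

*(a) The iterate.* Compute

$$v^k=p-t_kd,\qquad \xi^k=P_C(v^k),\qquad x^k=\frac{W\bar x+\xi^k}{W+1},\tag{3}$$

and take $u^k\in\partial_{\varepsilon_k/k}f(x^k)$. Let $\nu$ be the unit vector in the direction of $v^k-\xi^k$, with $\nu=0$ if $v^k\in C$. Put

$$g^k=u^k+\max\{0,-\langle u^k,\nu\rangle\}\,\nu,\qquad m=\langle u^k,x^k-\xi^k\rangle,\qquad s=\langle g^k,d\rangle.$$

*(b) The update.* Perform one of the following steps.

- *Descent step*, if $m>3t_k$. Set $\bar x\leftarrow x^k$ and $\ell\leftarrow\ell-m+\varepsilon_k$.
- *Fejér step*, if $m\le3t_k$ and $s>9$. Set $p\leftarrow p-(t_k/s)g^k$ and $b\leftarrow b+t_k^2$. Then test the set
$$\{z:\|z-p\|^2+b\le\|z-y^j\|^2\}.\tag{4}$$
- *Null step*, otherwise. With $w=1/\max\{1,-s\}$, set
$$\bar x\leftarrow\frac{W\bar x+w\xi^k}{W+w},\qquad W\leftarrow W+w,\qquad d\leftarrow d+wg^k,$$
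$$\ell(z)\leftarrow\ell(z)+w\big(\langle g^k,v^k-z\rangle+\varepsilon_k\big).$$

*(c) The stepsize.* With $\sigma_k=t_1+\dots+t_k$, let

$$t_{k+1}=\begin{cases}\max\{t_k/2,\varepsilon_{k+1}\}&\text{after a null step},\\ 2t_k&\text{after any other step, if }t_k\le\sigma_k/\sqrt k,\\ t_k&\text{otherwise.}\end{cases}\tag{5}$$

*(d) The end of a stage.* If $k=2^{j+1}-1$, test $C$ and $\{z:\ell(z)\ge0\}$. Then let $y^{j+1}=P_{U_j\cap V_j}(x^1)$, where

$$U_j=\{z:\langle z-y^j,x^1-y^j\rangle\le0\},\qquad V_j=\{z:\langle z-q,y^j-q\rangle\le0\}.$$

Reset $p=q=y^{j+1}$ and $b=0$.

Each iteration needs one subgradient and one projection onto $C$, and each stage needs one more such projection. All other projections are onto a halfspace or the intersection of two halfspaces, and have closed forms. Six vectors are carried from one iteration to the next.

The idea is as follows. The function $\ell$ is a certificate: $f(\bar x)-f(z)\le\ell(z)/W$ for all $z\in C$. After $n$ null steps the slope of $\ell/W$ is of order at most $1/\sqrt n$. The other two kinds of step supply evidence that the solutions are far from the anchor, so their stepsizes can be charged to the displacement of the anchors. Rule (5) ensures that a fixed proportion of the steps are null, and that the stepsizes of the null steps can be charged to the other steps.

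We turn to earlier work. Strong convergence has been obtained in two main ways. Iterative regularization and viscosity methods [3,4] use exogenous parameters, and their linear versions fall under Theorem 4. The methods in [5,6] use values of $f$ to build cutting halfspaces. When $f^*$ is known, Polyak's stepsize [7] gives weak convergence and $\sum_k(f(x^k)-f^*)^2\le G^2R^2$. Theorem 1 recovers an estimate of this kind with no information on function values.

As for rates, the last iterate of the ordinary method with standard stepsizes loses a logarithmic factor in high dimension [8–10]. Nesterov and Shikhman [11] attain the optimal rate at every evaluation point, but by Theorem 4 their method with prescribed parameters does not always converge strongly. The methods in [12,13] adapt to an unknown $R$. Their nonasymptotic bounds carry a factor that grows with the ratio of $R$ to its initial estimate. Here that ratio affects only the index from which the bound holds. For smooth problems, weak convergence of the optimal method of Nesterov was proved recently [14,15], and strong convergence can fail [16]. We know of no earlier method for (1) that combines strong convergence and the optimal rate without evaluating $f$.

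Several components of the algorithm are borrowed. Step (d) is Haugazeau's construction, developed in [17,18]. Evaluation at a running average comes from [11]; see also [19]. The passage from $u^k$ to $g^k$ is the constraint reduction of [20]. Aggregating subgradients until a trial point yields a separating hyperplane goes back to Wolfe [21] and to Konnov's combined relaxation methods [22]. Reading a lower bound on the distance to $S^*$ from a certificate is the idea of [13]. Our contribution is the three-way update with rule (5), and the analysis showing that together they lose only a constant factor.

## 3. Convergence analysis

Until Corollary 1 we assume that $\|u^k\|\le1$ for all $k$. Let

$$x^*=P_{S^*}(x^1),\qquad R=\|x^*-x^1\|,\qquad B=R+E+t_1,\qquad \varphi(x,z)=f(x)-f(z).$$

We write $X\lesssim Y$ when $X\le cY$ for an absolute constant $c$. At any moment, $n$ denotes the number of null steps performed so far. Likewise $\tau_N,\tau_F,\tau_D$ denote the sums of the $t_i$ over the null, Fejér and descent steps performed so far.

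We begin with two elementary facts.

**Proposition 1.** *We have $\|g^k\|\le1$, and $\langle u^k,\xi^k-z\rangle\le\langle g^k,v^k-z\rangle$ for all $z\in C$.*

**Proof.** The vector $g^k$ is either $u^k$ or its orthogonal projection onto $\nu^\perp$. Let $\beta=\max\{0,-\langle u^k,\nu\rangle\}$. Since $\xi^k=P_C(v^k)$, we have $\langle\nu,v^k-z\rangle\ge\|v^k-\xi^k\|$ for $z\in C$. Hence

$$\langle g^k,v^k-z\rangle\ge\langle u^k,\xi^k-z\rangle+\big(\langle u^k,\nu\rangle+\beta\big)\|v^k-\xi^k\|\ge\langle u^k,\xi^k-z\rangle.\qquad\square$$

**Proposition 2.** *Whatever the order of the three kinds of step, the following hold after $k$ iterations:*

(i) $\varepsilon_k\le t_k\le2\sigma_k/\sqrt k$;

(ii) $\tau_N\le2\big(t_1+\tau_F+\tau_D+\sum_{i\le k}\varepsilon_i\big)$;

(iii) $k\le2n+\log_2(2\sigma_k/t_1)+\sqrt k\,\ln(\sigma_k/t_1)$.

**Proof.** (i) The first inequality follows from (2) and (5). The second is clear for $k=1$. If it holds for $k$, then $t_{k+1}\le2\sigma_k/\sqrt k$, because the stepsize increases only in the second case of (5). Thus $\sigma_{k+1}\ge(\frac12\sqrt k+1)t_{k+1}\ge\frac12\sqrt{k+1}\,t_{k+1}$.

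(ii) We have $t_{i+1}-t_i\le-t_i/2+\varepsilon_i$ at a null step, and $t_{i+1}-t_i\le t_i$ at any other step. Sum over $i\le k$ and use $t_{k+1}>0$.

(iii) Let $n'$ and $n''$ count the occurrences of the second and third cases of (5), so that $k=n+n'+n''$. From $2^{n'-n}t_1\le t_{k+1}\le2\sigma_k$ we get $n'\le n+\log_2(2\sigma_k/t_1)$. If the third case occurs at iteration $i\le k$, then $i\ge2$ and

$$\sigma_{i-1}<(1-1/\sqrt i)\,\sigma_i\le e^{-1/\sqrt k}\sigma_i.$$

Hence $n''\le\sqrt k\ln(\sigma_k/t_1)$. $\square$

The next lemma collects the invariants of the method.

**Lemma 1.** *The algorithm is well defined, $x^k$ and $\bar x$ belong to $C$, and $S^*$ is contained in every tested set and in every $U_j\cap V_j$. Throughout stage $j$:*

(i) $W\varphi(\bar x,z)\le\ell(z)$ *for all* $z\in C$;

(ii) $\|z-p\|^2+b\le\|z-y^j\|^2$ *for all* $z\in S^*$;

(iii) $\|d\|^2+n\le20W\le20n$.

**Proof.** We argue by induction on the iterations. The points $x^k$ and $\bar x$ are convex combinations of points of $C$.

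At the start of iteration $k$ we have $W+1\le k$ and $W(x^k-\bar x)=\xi^k-x^k$. The subgradient inequality at $x^k$ therefore gives

$$W\big(f(x^k)-f(\bar x)\big)\le-m+\frac{W\varepsilon_k}{k},\qquad f(x^k)-f(z)\le\langle u^k,\xi^k-z\rangle+m+\frac{\varepsilon_k}{k}.$$

The first inequality, the second, and their sum yield, respectively,

$$W\varphi(x^k,z)\le W\varphi(\bar x,z)-m+\varepsilon_k\qquad(z\in C),\tag{6}$$

$$\langle u^k,\xi^k-z\rangle\ge-m-\varepsilon_k\qquad(z\in S^*),\tag{7}$$

$$(W+1)\varphi(x^k,z)\le W\varphi(\bar x,z)+\langle u^k,\xi^k-z\rangle+\varepsilon_k\qquad(z\in C).\tag{8}$$

(i) A descent step preserves (i) by (6). At a null step the new point $\bar x^+$ satisfies

$$(W+w)\bar x^+=(1-w)W\bar x+w(W+1)x^k,\qquad 0<w\le1.$$

By convexity and (8),

$$(W+w)\varphi(\bar x^+,z)\le W\varphi(\bar x,z)+w\big(\langle u^k,\xi^k-z\rangle+\varepsilon_k\big).$$

Proposition 1 now shows that (i) is preserved.

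(ii) Equality holds at the start of a stage. At a Fejér step, (7) and Propositions 1 and 2(i) give $\langle g^k,v^k-z\rangle\ge-4t_k$ for $z\in S^*$. Equivalently, $\langle g^k,p-z\rangle\ge t_k(s-4)$. Since $s>9$,

$$\Big\|p-\frac{t_k}{s}g^k-z\Big\|^2\le\|p-z\|^2-t_k^2\Big(2-\frac8s-\frac1{s^2}\Big)\le\|p-z\|^2-t_k^2.$$

(iii) Only null steps matter. Such a step increases $\|d\|^2+n$ by at most $2ws+w^2+1$. If $-1\le s\le9$, then $w=1$ and this is at most $20w$. If $s<-1$, then $ws=-1$ and it is at most $0$. The inequality $W\le n$ follows from $w\le1$.

The set (4) contains $S^*$ by (ii). The set $\{\ell\ge0\}$ contains $S^*$ by (i), since $\varphi(\bar x,z)\ge0$ for $z\in S^*$. Thus $q$ is either $y^j$ or the projection of $y^j$ onto a closed convex set containing $S^*$, and so $S^*\subset V_j$. Finally $U_0=H$. If $S^*\subset U_j$, then $y^{j+1}$ exists and is the projection of $x^1$ onto a closed convex set containing $S^*$, whence $S^*\subset U_{j+1}$. $\square$

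By Lemma 1(iii), during iteration $k$ of stage $j$,

$$\|d\|\le5\sqrt k\le8\cdot2^{j/2}.\tag{9}$$

Put $a_j=\|y^{j+1}-y^j\|$.

**Lemma 2.** *We have $\|y^j-x^1\|\le R$ and $\sum_ja_j^2\le R^2$. Every set tested in stage $j$ lies at distance at most $a_j$ from $y^j$. Throughout stage $j$, $\|p-y^j\|\le2a_j$ and $b\le a_j^2$.*

**Proof.** Since $x^*\in U_j\cap V_j$, we have $\|y^{j+1}-x^1\|\le R$. Since $y^{j+1}\in U_j$,

$$\|y^{j+1}-x^1\|^2\ge\|y^j-x^1\|^2+a_j^2.$$

This proves the first sentence. The final $q$ of the stage is the point of $V_j$ nearest $y^j$, and $y^{j+1}\in V_j$. Hence $\|q-y^j\|\le a_j$, which proves the second.

Before the first Fejér step of the stage, $p=y^j$ and $b=0$. After a Fejér step, $b>0$ and the set (4) is nonempty, so $p\ne y^j$. This set is then a halfspace whose distance from $y^j$ is

$$\frac{\|p-y^j\|^2+b}{2\|p-y^j\|}\ge\max\Big\{\tfrac12\|p-y^j\|,\sqrt b\Big\}.\qquad\square$$

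All remaining estimates are expressed through

$$\Theta_j=t_1+\sum_{i<2^{j+1}}\varepsilon_i+\sum_{l\le j}2^{l/2}a_l,\qquad\theta_j=2^{-j/2}\Theta_j.$$

Let $E_l^2$ be the sum of the $\varepsilon_i^2$ over stage $l$. By the Cauchy–Schwarz inequality,

$$\theta_j\le2^{-j/2}t_1+\sum_{l\le j}2^{-(j-l)/2}(a_l+E_l).$$

Convolution with a summable sequence is bounded on $\ell^2$, so Lemma 2 gives

$$\sum_j\theta_j^2\lesssim B^2.\tag{10}$$

The following lemma is the core of the argument. A descent step lowers $\ell(p)$ by more than the null steps charged to it can raise it. Since $\ell(p)$ cannot be very negative at the end of a stage, the total stepsize is controlled.

**Lemma 3.** *For $k$ in stage $j$ we have $\sigma_k\lesssim\Theta_j$. Throughout stage $j$,*

$$\ell(z)\lesssim\Theta_j+2^{j/2}\|y^j-z\|\qquad(z\in H).$$

**Proof.** Stage $l$ has $2^l$ iterations, and the squared stepsizes of its Fejér steps sum to at most $a_l^2$. Hence, during stage $j$,

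$$\tau_F\le\sum_{l\le j}2^{l/2}a_l.\tag{11}$$

We follow the number $\ell(p)$, which is initially zero. At iteration $i$:

- a null step changes it by $w(-t_is+\varepsilon_i)\le t_i+\varepsilon_i$;
- a Fejér step changes it by $(t_i/s)\langle d,g^i\rangle=t_i$;
- a descent step changes it by $-m+\varepsilon_i\le-3t_i+\varepsilon_i$.

The reset ending stage $l$ moves $p$ by at most $3a_l$. By (9), it changes $\ell(p)$ by at most $24\cdot2^{l/2}a_l$. Adding these changes and using Proposition 2(ii) and (11), we obtain throughout stage $j$

$$\ell(p)\le\tau_N+\tau_F-3\tau_D+\sum_{i<2^{j+1}}\varepsilon_i+24\sum_{l<j}2^{l/2}a_l\le27\Theta_j-\tau_D.\tag{12}$$

Since $\ell(z)\le\ell(p)+\|d\|(2a_j+\|y^j-z\|)$, the bound on $\ell(z)$ follows.

At the end of stage $j$ the set $\{\ell\ge0\}$ is tested. By Lemma 2 it lies within $3a_j$ of $p$, taken before the reset. At that moment

$$\ell(p)\ge-3a_j\|d\|\ge-24\Theta_j,$$

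and (12) gives $\tau_D\le51\Theta_j$. By (11) and Proposition 2(ii), $\tau_N+\tau_F+\tau_D\lesssim\Theta_j$ at the end of the stage. This sum bounds $\sigma_k$ for every $k$ in the stage. $\square$

**Lemma 4.** *There is an absolute constant $c_0$ such that, with $k_0=c_0\ln^2(2B/t_1)$, every $k\ge k_0$ in stage $j$ satisfies*

$$\|x^k-y^j\|\lesssim\theta_j,\tag{13}$$

$$\varphi(x^k,z)\lesssim\frac{\theta_j+\|y^j-z\|}{\sqrt k}\qquad(z\in C).\tag{14}$$

*Moreover, $\|x^k-x^1\|\lesssim k_0B$ for all $k\ge1$.*

**Proof.** By Lemma 3 and (10), $\sigma_k\lesssim B\sqrt k$. Note that $\ln(2B/t_1)\ge\ln2$. The last two terms in Proposition 2(iii) are therefore bounded by an absolute multiple of $\sqrt k\,(\ln(2B/t_1)+\ln k)$. Choose $c_0$ so large that $k_0\ge1$ and these terms total at most $k/2$ for $k\ge k_0$. Then at least $k/4$ of the first $k$ steps are null. One step increases $W$ by at most 1, so by Lemma 1(iii) the value of $W$ used in (3) satisfies

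$$W+1\ge k/80\qquad(k\ge k_0).\tag{15}$$

For $i$ in stage $l$, nonexpansiveness of $P_C$, Lemma 2 and (9) give

$$\rho_i:=\|\xi^i-y^l\|\le\|v^i-y^l\|+\operatorname{dist}(y^l,C)\le3a_l+5\sqrt i\,t_i.\tag{16}$$

Consider the quantity $W\|\bar x-y^l\|$, where $y^l$ is the current anchor. It is initially zero. A null step increases it by at most $\rho_i$. So does a descent step, because

$$(W+1)\|x^i-y^l\|\le W\|\bar x-y^l\|+\rho_i.\tag{17}$$

A Fejér step leaves it unchanged, and the change of anchor after stage $l$ increases it by at most $2^{l+1}a_l$. Applying (17) once more with $i=k$, we find

$$(W+1)\|x^k-y^j\|\le\sum_{i\le k}\rho_i+\sum_{l<j}2^{l+1}a_l\lesssim\sum_{l\le j}2^la_l+\sqrt k\,\sigma_k\lesssim k\theta_j.$$

With (15) this proves (13). For $k<k_0$ it gives $\|x^k-y^j\|\lesssim k_0B$. Since $\|y^j-x^1\|\le R$, the last assertion of the lemma follows.

Finally, (16), Proposition 2(i) and Lemma 3 give $\rho_k\le3a_j+10\sigma_k\lesssim\Theta_j$. By (8) and Lemmas 1(i) and 3,

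$$(W+1)\varphi(x^k,z)\le\ell(z)+\rho_k+\|y^j-z\|+\varepsilon_k\lesssim\sqrt k\,\big(\theta_j+\|y^j-z\|\big).$$

Dividing by $W+1$ and using (15) proves (14). $\square$

We can now prove the main result. It is stated for the largest error from iteration $k$ on,

$$\Delta_k=\sup_{i\ge k}f(x^i)-f^*.$$

**Theorem 1.** *Assume that $S^*\ne\emptyset$, that (2) holds, and that $\|u^k\|\le1$ for all $k$. Let $B=R+E+t_1$. There are absolute constants $c_0$ and $c$ such that, with $k_0=c_0\ln^2(2B/t_1)$:*

(i) *$\{x^k\}$ converges strongly to $x^*=P_{S^*}(x^1)$;*

(ii) *$\Delta_k\le cB/\sqrt k$ for all $k\ge k_0$;*

(iii) *$\sum_{k\ge k_0}\Delta_k^2\le cB^2$, and consequently $\Delta_k=o(1/\sqrt k)$.*

**Proof.** (i) By (10), $\theta_j\to0$. Hence (13) and Lemma 2 give $\limsup_k\|x^k-x^1\|\le R$.

Let $x$ be a weak accumulation point of $\{x^k\}$. Then $x\in C$ and $\|x-x^1\|\le R$. By (14) and weak lower semicontinuity of $\varphi(\cdot,z)$, we have $\varphi(x,z)\le0$ for all $z\in C$. So $x\in S^*$, and therefore $x=x^*$. Thus $\{x^k\}$ converges weakly to $x^*$, and

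$$\limsup_k\|x^k-x^*\|^2=\limsup_k\|x^k-x^1\|^2-R^2\le0.$$

(ii) Take $z=x^*$ in (14), and use $\theta_j\lesssim B$ and $\|y^j-x^*\|\le2R$.

(iii) Let $k\ge k_0$ lie in stage $j$. This time take $z=x^{2^{j+1}}$, the first iterate of the next stage. By (13), $\|y^j-z\|\lesssim a_j+\theta_{j+1}$. Since $a_j\le\theta_j$, (14) gives

$$f(x^k)-f(x^{2^{j+1}})\lesssim2^{-j/2}(\theta_j+\theta_{j+1}).$$

Apply the same inequality to the indices $2^{j+1},2^{j+2},\dots$ and add. As the values tend to $f^*$ by (ii), we obtain

$$f(x^k)-f^*\lesssim\sum_{l\ge j}2^{-l/2}\theta_l.$$

The right-hand side decreases with $j$, so the same bound holds for $\Delta_k$. Stage $j$ has $2^j$ iterations, whence

$$\sum_{k\ge k_0}\Delta_k^2\lesssim\sum_j\Big(\sum_{l\ge j}2^{-(l-j)/2}\theta_l\Big)^2\lesssim\sum_j\theta_j^2\lesssim B^2.$$

A nonincreasing square-summable sequence is $o(1/\sqrt k)$. $\square$

Suppose the subgradients are exact and bounded by $G$, and $t_1\le R$. Then $B\le2R$, and Theorem 1 applied to $f/G$ gives the bounds in the abstract. If instead $t_1\ge R$, the bounds hold with $t_1$ in place of $R$, and $k_0$ is bounded by an absolute constant. We have not tried to make the constants small.

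The qualitative conclusions need neither a known bound nor a global one. It is enough to make the assumption of [1]:

**(A)** For each $\varepsilon\ge0$, $\partial_\varepsilon f$ is bounded on bounded sets.

Consider the following *restart rule*. Begin with $G=1$. Take $u^k\in\partial_{\varepsilon_k/k}f(x^k)$ and run the method for $f/G$ with the vectors $u^k/G$. Whenever $\|u^k\|>G$, double $G$ and start again from the initialization.

**Corollary 1.** *Assume that $S^*\ne\emptyset$ and that (2) and (A) hold. Then there are finitely many restarts, the iterates converge strongly to $x^*$, and $\sum_k\Delta_k^2<\infty$.*

**Proof.** Consider an iterate $x^k$ of one of the runs. The earlier vectors $u^1,\dots,u^{k-1}$ of this run have norm at most $G$. Let $\tilde f$ be the maximum of the constant $f^*$ and the affine functions

$$f(x^i)+\langle u^i,\cdot-x^i\rangle-\varepsilon_i/i,\qquad i<k.$$

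Then $\tilde f$ is $G$-Lipschitz and $f^*\le\tilde f\le f$ on $C$. Consequently $x^*$ minimizes $\tilde f$ over $C$, and $u^i\in\partial_{\varepsilon_i/i}\tilde f(x^i)$ for $i<k$.

Thus $x^k$ is also the $k$th iterate of a run for $\tilde f/G$, which we may continue with exact subgradients. By Lemma 4, $x^k$ lies in a ball that depends neither on $k$ nor on $G$. By (A), the subgradients of all runs have a common bound, so $G$ is doubled only finitely often. Theorem 1 applies to the last run. $\square$

The tolerance $\varepsilon_k/k$ is stricter than that of [1], where the errors are nonincreasing and square summable. We recover the latter if the oracle is called at $\xi^k$ rather than at $x^k$. The method then no longer needs an objective function.

Let $T$ be a maximal monotone operator with domain $H$, and let $N_C$ be the normal cone operator of $C$. Consider the variational inequality

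$$0\in T(x)+N_C(x).\tag{18}$$

As in [23], write $u\in T^\varepsilon(x)$ if $\langle u-u',x-z\rangle\ge-\varepsilon$ for all $z\in H$ and $u'\in T(z)$. The *modified method* is the algorithm of Section 2 with $m=0$ and with $u^k$ chosen as in the next theorem.

**Theorem 2.** *Run the modified method, and assume that (2) holds and $\|u^k\|\le1$ for all $k$.*

(i) *If $S^*\ne\emptyset$ and $u^k\in\partial_{\varepsilon_k}f(\xi^k)$, then all conclusions of Theorem 1 hold.*

(ii) *Let $S^*\neq\emptyset$ be instead the solution set of (18), define $R,B,k_0$ accordingly, and let $u^k\in T^{\varepsilon_k}(\xi^k)$. Then $\{x^k\}$ converges strongly to $P_{S^*}(x^1)$, and*

$$\langle u',x^k-z\rangle\le c\,\frac{B+\|z-x^1\|}{\sqrt k}\qquad(k\ge k_0,\ z\in C,\ u'\in T(z)).$$

**Proof.** In case (i) keep $\varphi$ as before. In case (ii) let $\varphi(x,z)=\sup_{u'\in T(z)}\langle u',x-z\rangle$, which is finite because $T$ has bounded values. In both cases $\varphi(\cdot,z)$ is convex and weakly lower semicontinuous, $\varphi\ge0$ on $C\times S^*$, and

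$$\varphi(\xi^k,z)\le\langle u^k,\xi^k-z\rangle+\varepsilon_k\qquad(z\in C).$$

These facts give (7) with $m=0$ and, by convexity, (8). Descent steps never occur, so (6) is not needed. Lemmas 1–4 use nothing else about $f$, and therefore remain valid. This proves (i), by the proof of Theorem 1. The estimate in (ii) follows from (14).

For convergence in (ii), it remains to check that $x\in C$ solves (18) whenever $\varphi(x,z)\le0$ for all $z\in C$. Such a point satisfies $\langle u'+\zeta,z-x\rangle\ge0$ for all $z\in C$, $u'\in T(z)$ and $\zeta\in N_C(z)$. Since $T$ has full domain, $T+N_C$ is maximal monotone [24]. Hence $S^*$ is closed and convex, and $x\in S^*$. The proof of Theorem 1(i) now applies. $\square$

## 4. Lower bounds

We first show that square summability is all that any method can guarantee. The construction is a weighted form of the resisting oracle of [2]. A *deterministic method* is any rule that computes $x^k$ from $x^1$ and the pairs $(f(x^i),u^i)$ with $u^i\in\partial f(x^i)$, $i<k$. In particular, it may use function values.

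**Theorem 3.** *Let $C=H$ be infinite dimensional, and let $r_1\ge r_2\ge\dots\ge0$ satisfy $\sum_kr_k^2=R^2<\infty$. For every deterministic method there are a convex 1-Lipschitz function $f$, with $f^*=0$ and $\operatorname{dist}(x^1,S^*)=R$, and a choice of subgradients such that $f(x^k)\ge r_k$ for all $k$.*

**Proof.** We may take $x^1=0$. Once $x^k$ has been produced, choose a unit vector $e^k$ orthogonal to $e^1,\dots,e^{k-1}$ and to $x^1,\dots,x^k$. Answer with the value $\max_{i\le k}(\langle e^i,x^k\rangle+r_i)$ and with a vector $e^i$ attaining this maximum. Define

$$f(x)=\sup_{i\ge1}\big(\langle e^i,x\rangle+r_i\big).\tag{19}$$

For $i\ge k$, the $i$th term at $x^k$ equals $r_i\le r_k$. So all the answers are correct for $f$, and $f(x^k)\ge r_k$.

The terms in (19) tend to zero for every $x$, so $f\ge0$. Moreover $f(x)=0$ exactly when $\langle e^i,x\rangle\le-r_i$ for all $i$. The point of this set nearest the origin is $-\sum_ir_ie^i$, whose norm is $R$. $\square$

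Thus Theorem 1(iii) is optimal up to a constant factor. So is Theorem 1(ii), as one sees by taking $r_1=\dots=r_k=R/\sqrt k$ and $r_i=0$ for $i>k$.

Finally we show that the dependence of our coefficients on the observed subgradients cannot be removed. Let $C=H=\ell^2$ and $x^1=0$. Consider a method

$$x^k=-\sum_{i<k}h_{k,i}u^i,\qquad u^i\in\partial f(x^i),\tag{20}$$

where the $h_{k,i}$ are arbitrary real numbers that do not depend on $f$. This form includes momentum, dual averaging and iterative Tikhonov regularization with prescribed parameters. On 1-Lipschitz functions it also includes the method of [1] with exact subgradients.

**Theorem 4.** *For every method (20) there are a convex 1-Lipschitz function with $S^*\ne\emptyset$ and a choice of subgradients such that either $\{x^k\}$ does not converge strongly, or*

$$\limsup_{k\to\infty}\ \sqrt k\,\min\big\{f(x)-f^*:x\in\operatorname{conv}\{x^1,\dots,x^k\}\big\}=\infty.\tag{21}$$

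**Proof.** Let $\lambda_k=\sum_{i<k}h_{k,i}$. Apply the method to (19), with the canonical basis $\{e^i\}$ and $r_i=1/i$. By induction, $x^k$ lies in the span of $e^1,\dots,e^{k-1}$, and we may choose $u^k\in\{e^1,\dots,e^k\}$. Then

$$\Big\langle x^k,\frac{e^1+\dots+e^k}{\sqrt k}\Big\rangle=-\frac{\lambda_k}{\sqrt k}.$$

The unit vectors in this inner product tend weakly to zero. So either $\{x^k\}$ fails to converge strongly and we are done, or $\lambda_k=o(\sqrt k)$.

In the second case, $M_k=\max\{1,|\lambda_1|,\dots,|\lambda_k|\}=o(\sqrt k)$. Choose $k_1<k_2<\cdots$ with $\sqrt{k_j}\ge8^jM_{k_j}$, and let

$$\gamma_j=\frac{2^{-j-1}}{M_{k_j}},\qquad f(x)=\sum_{j\ge1}\gamma_j\max\{0,2^{-j}-x_j\}.$$

This function is convex and 1-Lipschitz, and it attains its minimum $0$ at $(2^{-j})_{j\ge1}$. Wherever $x_j<2^{-j}$, every subgradient has $j$th coordinate $-\gamma_j$. Induction on $k\le k_j$ therefore gives

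$$x_j^k=\gamma_j\lambda_k\le2^{-j-1}.$$

On the convex hull of $x^1,\dots,x^{k_j}$ we thus have

$$f\ge\gamma_j2^{-j-1}\ge\frac{2^{j-2}}{\sqrt{k_j}},$$

and (21) follows. $\square$

For square-summable exogenous stepsizes, $\lambda_k=o(\sqrt k)$ holds automatically. The second half of the proof then shows that the method of [1] satisf (21) on a single fixed problem, so that neither averaging nor keeping the best iterate restores the optimal rate. Theorem 4 concerns strong convergence only. We do not know whether some method (20) can combine the optimal rate with weak convergence.

## References

[1] Ya.I. Alber, A.N. Iusem, M.V. Solodov, On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, Mathematical Programming 81 (1998) 23–35.

[2] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[3] A.B. Bakushinskii, B.T. Polyak, On the solution of variational inequalities, Soviet Mathematics Doklady 15 (1974) 1705–1710.

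[4] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Analysis 16 (2008) 899–912.

[5] J.Y. Bello Cruz, A.N. Iusem, A strongly convergent method for nonsmooth convex minimization in Hilbert spaces, Numerical Functional Analysis and Optimization 32 (2011) 1009–1018.

[6] W. van Ackooij, J.Y. Bello Cruz, W. de Oliveira, A strongly convergent proximal bundle method for convex minimization in Hilbert spaces, Optimization 65 (2016) 145–167.

[7] B.T. Polyak, Minimization of unsmooth functionals, USSR Computational Mathematics and Mathematical Physics 9 (3) (1969) 14–29.

[8] N.J.A. Harvey, C. Liaw, S. Randhawa, Tight analyses for subgradient descent I: Lower bounds, Open Journal of Mathematical Optimization 5 (2024), article 4.

[9] M. Zamani, F. Glineur, Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134.

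[10] G. Beretta, T. Cesari, R. Colomboni, A. Paudice, A minimax analysis of the last iterate of the subgradient method in finite dimension, arXiv:2607.15980.

[11] Yu. Nesterov, V. Shikhman, Quasi-monotone subgradient methods for nonsmooth convex minimization, Journal of Optimization Theory and Applications 165 (2015) 917–940.

[12] Y. Carmon, O. Hinder, Making SGD parameter-free, in: Conference on Learning Theory, 2022.

[13] A. Defazio, K. Mishchenko, Learning-rate-free learning by D-adaptation, in: International Conference on Machine Learning, 2023.

[14] U. Jang, E.K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, arXiv:2510.23513.

[15] R.I. Boţ, J. Fadili, D.-K. Nguyen, The iterates of Nesterov's accelerated algorithm converge in the critical regimes, arXiv:2510.22715.

[16] H.H. Bauschke, T.T. Tung, FISTA converges only weakly, arXiv:2612.10287.

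[17] M.V. Solodov, B.F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, Mathematical Programming 87 (2000) 189–202.

[18] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Mathematics of Operations Research 26 (2001) 248–264.

[19] A. Cutkosky, Anytime online-to-batch, optimism and acceleration, in: International Conference on Machine Learning, 2019.

[20] A. Cutkosky, Parameter-free, dynamic, and strongly-adaptive online learning, in: International Conference on Machine Learning, 2020.

[21] P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, Mathematical Programming Study 3 (1975) 145–173.

[22] I.V. Konnov, Combined Relaxation Methods for Variational Inequalities, Springer, Berlin, 2001.

[23] R.S. Burachik, A.N. Iusem, B.F. Svaiter, Enlargement of monotone operators with applications to variational inequalities, Set-Valued Analysis 5 (1997) 159–180.

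[24] R.T. Rockafellar, On the maximality of sums of nonlinear monotone operators, Transactions of the American Mathematical Society 149 (1970) 75–88.
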